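# The Variance of Online Evolution Strategies via Regression on the Accumulated Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Online evolution strategies estimate the gradient of an unrolled computation from one short window at a time, and their variance depends on how often the perturbation is redrawn. Li, Harrison, Sohl-Dickstein, Smith and Metz found the exact dependence by sorting a fourfold sum of Gaussian moments into thirteen cases. In this work, we prove their formula under the same assumption with no case analysis. Regressing the loss difference on the accumulated noise shows that every estimator in their class is the noise-reuse estimator plus a conditionally centered error. The formula then takes one line, and the only fourth moment needed is $\mathbb E z^4=3$ for a standard normal scalar. The argument covers all window lengths at once. It also shows that noise reuse minimizes every convex measure of estimation error.

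## 1 Introduction

Recurrent networks, learned optimizers and control policies all apply one parameter vector many times in succession. Evolution strategies (ES) estimate gradients of such computations from loss values alone. Persistent Evolution Strategies (PES) [2] does so online, drawing a new perturbation in each window and multiplying the observed loss difference by the sum of the perturbations drawn so far.

Li et al. [1] embed PES in a family $\mathrm{GPES}_K$ that redraws the perturbation every $K$ steps. Their main theorem [1, Theorem 5] is an exact formula for the total variance of this family. It implies that the best choice is never to redraw within an episode, a method they call Noise-Reuse Evolution Strategies (NRES).

Their proof is the only one we know of. It expands the squared norm of the estimator over four noise indices and evaluates thirteen index patterns, one of them by Isserlis' theorem. It then regroups the result into the terms of the formula. Windows longer than one step are treated afterwards through an auxiliary computation graph.

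In this work, we split the estimator before squaring it. One part is distributed as NRES, and the other accounts for exactly the excess variance in the formula. Our contributions are:

- We give a self-contained proof of [1, Theorem 5], for every window length, consisting of one linear regression and one scalar moment.
- We show that the excess covariance of $\mathrm{GPES}_K$ over NRES is a multiple of the identity, and that NRES is optimal for every convex error measure. Neither fact needs the value of a fourth moment.
- We recover the comparison with offline ES [1, Theorem 9] from two instances of the same formula.

## 2 Noise Sharing in Evolution Strategies: Background and Related Work

**Problem setup.** We use the setting of [1, 2] and write $[T]=\{1,\dots,T\}$. A state evolves from a fixed $s_0$ by $s_t=f_t(s_{t-1};\theta_t)$ for $t\in[T]$, where $\theta_t\in\mathbb R^d$. The loss incurred at step $t$ is $L_t(\theta_1,\dots,\theta_t)$. The objective is the average of these losses when every $\theta_t$ equals $\theta$. As in [1], $\theta$ is held fixed throughout the analysis. The *total variance* of a random vector $G$ is
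$$\operatorname{tr}\operatorname{Cov}[G]=\mathbb E\|G\|^2-\|\mathbb EG\|^2 .$$

**Generalized Persistent Evolution Strategies.** Fix $\sigma>0$, a window length $W$ dividing $T$, and a noise-sharing period $K=cW$ with $c\in[T/W]$. Let $\epsilon_1,\epsilon_2,\dots$ be independent $\mathcal N(0,\sigma^2I_d)$ vectors. Step $i$ receives the perturbation $v_i=\epsilon_{\lceil i/K\rceil}$, and the antithetic loss difference at step $t$ is
$$\Delta_t=L_t(\theta+v_1,\dots,\theta+v_t)-L_t(\theta-v_1,\dots,\theta-v_t).$$
The window starts at a time $\tau$ that is uniform on $\{0,W,\dots,T-W\}$ and independent of the noise. Put $n=\lfloor\tau/K\rfloor+1$. Since $W$ divides both $\tau$ and $K$, we have $\lceil t/K\rceil=n$ whenever $\tau<t\le\tau+W$. The estimator of [1] is
$$\mathrm{GPES}_K(\theta)=\frac1{2\sigma^2W}\Big(\sum_{t=\tau+1}^{\tau+W}\Delta_t\Big)\sum_{j=1}^n\epsilon_j .\tag{1}$$

**PES, NRES and FullES.** The choice $K=W$ gives PES. The choice $K=T$ gives NRES, which was proposed independently under the name ES-Single [3]. Taking $W=K=T$ gives the ordinary offline antithetic estimator, called FullES in [1].

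## 3 A Decomposition of Online Evolution Strategies Estimators

We work under the hypothesis of [1, Assumption 2] and no other. All proofs are in Appendix A.

**Assumption 1.** For each $t\in[T]$ there are vectors $g^t_1,\dots,g^t_t\in\mathbb R^d$ satisfying
$$L_t(\theta+v_1,\dots,\theta+v_t)-L_t(\theta-v_1,\dots,\theta-v_t)=2\sum_{i=1}^t v_i^\top g^t_i\qquad\text{for all }v_1,\dots,v_t\in\mathbb R^d .$$

Quadratic losses have this property, with $g_i^t=\partial L_t/\partial\theta_i$.

**Window gradients.** Following [1], set
$$g^t=\sum_{i\le t}g^t_i,\qquad g^t_{K,j}=\sum_{i\le t:\ \lceil i/K\rceil=j}g^t_i .$$
For the window starting at $\tau$, and for $j\in[n]$, define
$$a_j=\frac1W\sum_{t=\tau+1}^{\tau+W}g^t_{K,j},\qquad h=\sum_{j=1}^na_j=\frac1W\sum_{t=\tau+1}^{\tau+W}g^t,\qquad D_K=\frac12\sum_{j,j'=1}^n\|a_j-a_{j'}\|^2 .$$
These quantities are random only through $\tau$. The vector $h$ does not depend on $K$, and $D_T=0$ because $n=1$ when $K=T$.

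**Lemma 2.** *Under Assumption 1,*
$$\mathrm{GPES}_K(\theta)=(h^\top u+r)\,u,\tag{2}$$
*where, conditionally on $\tau$, the vector $u\sim\mathcal N(0,I_d)$ and the scalar $r\sim\mathcal N(0,D_K)$ are independent.*

**The variance formula.** Squaring (2) gives the main theorem. Equation (4) below is [1, Theorem 5].

**Theorem 3.** *Under Assumption 1, for every $W$ dividing $T$ and every $K=cW$ with $c\in[T/W]$,*
$$\operatorname{tr}\operatorname{Cov}[\mathrm{GPES}_K(\theta)]=(d+2)\,\mathbb E\|h\|^2-\|\mathbb Eh\|^2+d\,\mathbb ED_K .\tag{3}$$
*In particular, for $W=1$ and $c\in[T]$,*
$$\operatorname{tr}\operatorname{Cov}[\mathrm{GPES}_{c}(\theta)]=\frac{d+2}T\sum_{t=1}^T\|g^t\|^2-\Big\|\frac1T\sum_{t=1}^Tg^t\Big\|^2+\frac1T\sum_{t=1}^T\frac d2\sum_{j,j'=1}^{\lceil t/c\rceil}\|g^t_{c,j}-g^t_{c,j'}\|^2 .\tag{4}$$

**Remark 4.** The vector $u$ is the normalized sum of the perturbations, and the estimator always lies along $u$. The loss, however, also responds to the differences between the perturbations. These differences are independent of $u$, so their effect $r$ acts as measurement noise on the directional derivative $h^\top u$. The pairwise distances in (4) measure the variance of this noise, and the factor $d$ in front of them is $\mathbb E\|u\|^2$.

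## 4 Consequences for Noise-Reuse Evolution Strategies

**NRES is optimal for every convex error measure.** When $K=T$, the term $r$ in (2) vanishes. Averaging over $r$ therefore turns any member of the family into a copy of NRES.

**Corollary 5.** *In the setting of Theorem 3, with the same $W$ for both estimators,*
$$\operatorname{Cov}[\mathrm{GPES}_K(\theta)]=\operatorname{Cov}[\mathrm{NRES}(\theta)]+(\mathbb ED_K)\,I_d ,$$
*and $\mathbb E\,\varphi(\mathrm{NRES}(\theta))\le\mathbb E\,\varphi(\mathrm{GPES}_K(\theta))$ for every convex $\varphi:\mathbb R^d\to\mathbb R$.*

Taking traces recovers the optimality of NRES in total variance [1, Corollaries 6 and 8].

**NRES improves on FullES when the window gradients align.** One FullES estimate uses as many unroll steps as $m=T/W$ NRES estimates. For $k\in[m]$, let $b_k=\sum_{t=(k-1)W+1}^{kW}g^t$.

**Corollary 6.** *Under Assumption 1, the mean of $m$ independent NRES estimates has total variance at most that of one FullES estimate if and only if*
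$$\sum_{k=1}^m\|b_k\|^2\le\frac{d+1+W/T}{d+2}\,\Big\|\sum_{k=1}^mb_k\Big\|^2 .$$

**Remark 7.** This contains [1, Theorem 9], which states sufficiency with the constant $(d+1)/(d+2)$. The extra $W/T$ comes from keeping a term that the proof in [1] computes and then discards.

## 5 Examples

Two examples mark the limits of these results. Both have $d=W=1$, $s_0=0$ and $s_t=s_{t-1}+\theta_t$, with a loss only at the last step.

**The variance is not monotone in $K$.** Let $T=4$ and $L_4=s_4$, so that every $g^4_i$ equals $1$. Then $\mathbb Eh^2=4$ and $\mathbb Eh=1$. For $K=1,2,4$ the $a_j$ in each window are equal, so $D_K=0$. For $K=3$ the last window has $(a_1,a_2)=(3,1)$, so $\mathbb ED_3=1$. By (3), the variances for $K=1,2,3,4$ are $11,11,12,11$.

**Assumption 1 cannot be dropped.** Let $T=2$, $L_2=s_2^3$ and $\theta=0$. Both PES and NRES vanish when $\tau=0$. When $\tau=1$, PES equals $(\epsilon_1+\epsilon_2)^4/\sigma^2$ and NRES equals $8\epsilon_1^4/\sigma^2$. Thus NRES is distributed as twice PES, with twice its mean and four times its variance.

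## 6 Additional Related Work

**Variance of online estimators.** The estimator (1), Assumption 1 and formula (4) are due to Li et al. [1]. For $W=1$, the product form that opens our proof is their Lemma 4, which we rederive. Vicol et al. [2] earlier analyzed the variance of PES summed over an episode. The total variance $(d+1)\|g\|^2$ of a single-perturbation estimate of a gradient $g$ is well known; see, for example, [3]. Cooijmans and Martens [4] analyze the related UORO estimator by stacking all its noise into one vector. Our proof instead compresses the $nd$ noise coordinates to the $d+1$ coordinates of $(u,r)$.

**Classical tools.** The regression in Lemma 2 is the textbook argument that a Gaussian sample mean is independent of the residuals, and the two expressions for $D_K$ agree by a form of Lagrange's identity. The second moment could also be obtained by applying Isserlis' formula [5] to the product form. The regression makes that formula unnecessary, and it identifies the distribution of the estimator as well. The convexity step in Corollary 5 is the Rao–Blackwell argument [6]. Nakashima and Kobayashi [7] use Rao–Blackwellization for ES in a different setting, where one conditions on the realized value of an uncertain input. Our contribution is the decomposition (2) for this family and the proof it yields.

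## 7 Discussion, Limitations, and Future Work

Under Assumption 1, redrawing the perturbation has the same effect as adding Gaussian noise to the loss difference that NRES observes. Both the variance formula and the optimality of NRES follow from this fact.

**Limitations.** Like the theorem of [1], our results require Gaussian perturbations and linear antithetic differences. They do not account for updates of $\theta$ within an episode.

**Future work.** It would be useful to bound the error in Corollary 5 when Assumption 1 holds only approximately.

## Appendix A: Theory and Proofs

Sections A.1 and A.2 are the whole proof of the main theorem. They use two standard facts:

- The law of a Gaussian vector is determined by its mean and covariance. Hence uncorrelated blocks of a Gaussian vector are independent, and $\mathcal N(0,I_d)$ is rotation invariant.
- A standard normal scalar has fourth moment $3$.

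### A.1 Proof of Lemma 2

Condition on $\tau$ and put $z_j=\epsilon_j/\sigma$. Grouping the steps that share a perturbation, Assumption 1 gives $\Delta_t=2\sigma\sum_{j=1}^nz_j^\top g^t_{K,j}$ for each $t$ in the window. So (1) reads
$$\mathrm{GPES}_K(\theta)=y\,u,\qquad\text{where}\quad y=\sqrt n\sum_{j=1}^na_j^\top z_j,\quad u=\frac1{\sqrt n}\sum_{j=1}^nz_j\sim\mathcal N(0,I_d).$$
Since $\mathbb E[yu]=\sum_ja_j=h$, the residual $r=y-h^\top u$ satisfies $\mathbb E[ru]=0$. The pair $(u,r)$ is linear in the $z_j$, hence centered Gaussian, so $r$ is independent of $u$. Consequently
$$\mathbb Er^2=\mathbb Ey^2-\mathbb E(h^\top u)^2=n\sum_{j}\|a_j\|^2-\Big\|\sum_ja_j\Big\|^2=D_K,$$
where the last equality follows by expanding the squares in the definition of $D_K$. $\square$

### A.2 Proof of Theorem 3

Condition on $\tau$ and choose orthonormal coordinates in which $h=\|h\|e_1$. By Lemma 2, the estimator has conditional mean $h$. Because $r$ is centered and independent of $u$, its conditional second moment is
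$$\mathbb E\big[(\|h\|u_1+r)^2\|u\|^2\big]=\|h\|^2\,\mathbb E\big[u_1^2\|u\|^2\big]+\mathbb Er^2\;\mathbb E\|u\|^2=\big(3+(d-1)\big)\|h\|^2+d\,D_K .$$
Averaging over $\tau$ and subtracting $\|\mathbb Eh\|^2$ gives (3).

When $W=1$, the step $t=\tau+1$ is uniform on $[T]$, and $h=g^t$, $n=\lceil t/c\rceil$, $a_j=g^t_{c,j}$. Substituting these into (3) gives (4). $\square$

### A.3 Proof of Corollary 5

By Lemma 2, $\mathrm{GPES}_K(\theta)=G_0+ru$ with $G_0=(h^\top u)u$. The joint law of $(h,u)$ does not depend on $K$, and $r=0$ when $K=T$. Hence $G_0$ has the law of $\mathrm{NRES}(\theta)$.

Since $\mathbb E[r\mid\tau,u]=0$, the vector $ru$ is centered and uncorrelated with $G_0$. Its covariance is $\mathbb E[r^2uu^\top]=(\mathbb ED_K)I_d$, which proves the first claim.

For the same reason, $\mathbb E[\mathrm{GPES}_K(\theta)\mid\tau,u]=G_0$, so the second claim is the conditional Jensen inequality. Both expectations exist in $(-\infty,\infty]$ because $\varphi$ has an affine minorant. $\square$

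### A.4 Proof of Corollary 6

Let $b=\sum_kb_k$. With window length $W$, we have $h=b_k/W$ for a uniform $k\in[m]$. By (3) with $K=T$, the mean of $m$ independent NRES estimates has total variance
$$\frac1m\Big(\frac{d+2}{mW^2}\sum_k\|b_k\|^2-\frac{\|b\|^2}{T^2}\Big)=\frac1{T^2}\Big((d+2)\sum_k\|b_k\|^2-\frac WT\|b\|^2\Big).$$
With window length $T$, we have $h=b/T$, so (3) gives FullES the total variance $(d+1)\|b\|^2/T^2$. Comparing the two expressions proves the claim. $\square$
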